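\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry,indentfirst}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bmm}{\mathbf{m}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bd}{\boldsymbol{\delta}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\title{The Exact Stepsize Condition for Momentum Methods on Nonconvex $C^{1+\alpha}$ Cost Functions with Dependent Samples}
\author{Claude}
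\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
\noindent Wang and Tang proved that stochastic gradient descent, heavy ball and Nesterov's method converge almost surely on nonconvex functions with $\alpha$-H\"older gradient, provided the samples are independent, $\sum\gamma_t=\infty$ and $\sum\gamma_t^{1+\alpha}<\infty$. We remove independence and determine exactly what dependence costs. For an arbitrary sublinear growth rate of the partial sums of the noise, we give a necessary and sufficient condition on diminishing stepsizes. When sums of $n$ errors grow like $n^H$, the condition is $\sum\gamma_t^q<\infty$ with
\[
q=1+\frac{2\alpha(1-H)}{1-H+\alpha H}.
\]
If it is violated, additive fractional Gaussian noise drives the cost to infinity on a coercive Morse function of two variables. As a consequence, for $\alpha<1$ the theorem of Wang and Tang survives correlations of order $k^{-\nu}$ exactly when $\nu\ge2\alpha/(1+\alpha)$. We also treat a class of stepsizes that depend on the current gradient.

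\section{Introduction}
Many learning tasks lead to the problem
\begin{equation}
\min_{\bx\in\R^d}\ f(\bx)=\int h(\bx,\xi)\,\pi(d\xi),
\end{equation}
where $f$ is nonconvex and $\pi$ is accessible only through samples $\xi_0,\xi_1,\dots$. The usual tools are \emph{Stochastic Gradient Descent} (SGD), the \emph{Stochastic Heavy Ball} method (SHB) and \emph{Stochastic Nesterov's Accelerated Gradient} (SNAG). Wang and Tang \cite[Theorem 2]{WT} treated the three together, for $f$ bounded below with $\alpha$-H\"older gradient. For independent samples and stepsizes with
\begin{equation}\label{eq:WT}
\sum_t\gamma_t=\infty,\qquad\sum_t\gamma_t^{1+\alpha}<\infty,
\end{equation}
they showed that $f(\bx_t)$ converges and $\nabla f(\bx_t)\to0$ almost surely. They do not assume that the iterates are bounded.

Samples from a time series, a Markov chain or a reshuffled data set are not independent. The gradient error then has a nonzero conditional mean, and the supermartingale used in \cite{WT} is no longer available. We measure dependence by the size $\sigma(n)$ of a sum of $n$ consecutive errors at a frozen point. Independent samples give $\sigma(n)=\sqrt n$, long memory gives $n^H$ with $H>1/2$, and reshuffling gives a constant. Our contributions are the following.
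\begin{itemize}
\item For every sublinear scale $\sigma$, we find a stepsize condition under which all conclusions of \cite[Theorem 2]{WT} hold (Theorem \ref{thm:main}). That theorem is a special case of ours. We need no stationarity, no Markov property, and no bound on the gradients or the iterates.
\item We prove that the condition is necessary, for every $\sigma$, every $\alpha$, every choice of momentum parameters and every stepsize sequence decreasing to zero (Theorem \ref{thm:nec}). For $\sigma(n)=n^H$ with $0<H<1$, it is already necessary for additive fractional Gaussian noise.
\item We allow a nonincreasing random factor in the stepsize, which may depend on the current gradient (Theorem \ref{thm:random}). This covers part of a case left open in \cite{WT}.
\end{itemize}

Section 2 reviews earlier work. Section 3 contains the setting, the two main theorems and their proofs. Section 4 deals with stochastic stepsizes, and Section 5 discusses what remains open.

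\section{Related Works}
For martingale noise, almost sure convergence without bounded iterates goes back to Bertsekas and Tsitsiklis \cite{BT}. H\"older gradients are treated under \eqref{eq:WT} in \cite{Lei,PZ,WT}, and momentum with Lipschitz gradients in \cite{LY,QMM}. Heavy-tailed noise is studied in \cite{YSI}. Jin et al.\ \cite{Jin} go beyond square-summable stepsizes, at the price of further assumptions on the smoothness of $f$ and on its behavior at infinity.

For dependent data, the closest result we know is that of Alacaoglu and Lyu \cite{AL}. They allow constraints, and they assume Lipschitz gradients and a bound on the stochastic gradients. Suppose the conditional law of the data approaches $\pi$ at rate $k^{-\nu}$ and $\gamma_t=(t+1)^{-\theta}$ with $\theta\le1$. Their conditions for almost sure convergence then require $\theta>(1+\nu)/(1+2\nu)$. In the unconstrained case, Theorem \ref{thm:main} needs only
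\[
\theta>\max\Big\{\frac12,\frac1{1+2\nu}\Big\},
\]
and Theorem \ref{thm:nec} shows that this is exact when $\nu<1/2$. The recent preprint \cite{dep} studies the last iterate of SGD with dependent data under local conditional bounds on the errors.

Laruelle and Pag\`es \cite{LP} also describe the noise by an averaging rate plus a martingale term. They require a pathwise Lyapunov function with a single target, which a general nonconvex cost does not provide. Long-range dependent noise is considered in \cite{AB,CYOB}, again for recursions attracted to a single point. We know of no earlier necessary and sufficient condition for nonconvex costs under long-range dependence.

Several of our tools are borrowed. Descent over time windows is classical in stochastic approximation; see Tadi\'c \cite{Tadic}. Qiu, Ma and Milzarek \cite{QMM} adapted it to momentum, using windows of fixed duration and a quadratic merit function. Lemma \ref{lem:path} extends their argument to H\"older gradients, where the windows must shrink at a rate set by the noise. Young's inequality is used there as in \cite{Nes}. Letting the noise grow with $f-\inf f$ follows \cite{LP,KR}. The counterexample is inspired by the ratchets of statistical physics \cite{Rei}, which turn fluctuations into uphill motion.

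\section{Stochastic Gradient Methods with Momentum}
\subsection{Notations and Setup}
Vectors are bold and $\|\cdot\|$ is the Euclidean norm. The letter $C$ denotes constants that may change from line to line. For a finite interval $I$ of nonnegative integers, write
\[
t_I=\min I,\qquad \gamma(I)=\sum_{t\in I}\gamma_t,\qquad \M_I(\mathbf a)=\max_{n\in I}\Big\|\sum_{t=t_I}^n\mathbf a_t\Big\|.
\]
If $c_t\ge0$ is monotone on $I$, summation by parts gives
\begin{equation}\label{eq:abel}
\M_I(c\,\mathbf a)\le2\,\big(\max_{t\in I}c_t\big)\,\M_I(\mathbf a),
\end{equation}
and the factor $2$ can be dropped when $c_t$ is nonincreasing.

We study the Stochastic Unified Momentum method of \cite{Yan}, as used in \cite{WT}.

\medskip
\noindent\textbf{Algorithm 1.} Given $\beta\in[0,1)$, $s\ge0$ and $\by_0^s=\bx_0$, obtain a stochastic gradient $\bg_t$ at $\bx_t$ and put
\[
\by_{t+1}=\bx_t-\gamma_t\bg_t,\qquad \by^s_{t+1}=\bx_t-s\gamma_t\bg_t,\qquad \bx_{t+1}=\by_{t+1}+\beta(\by^s_{t+1}-\by^s_t).
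\]

The choices $\beta=0$, $s=0$ and $s=1$ give SGD, SHB and SNAG, respectively. Set $b=1/(1-\beta)$, $\mu=\beta(1-(1-\beta)s)$, $\bp_t=b\beta(\bx_t-\by_t^s)$ and $\bz_t=\bx_t+\bp_t$. Substitution gives the recursions of \cite{Yan,WT}:
\begin{equation}\label{eq:rec}
\bz_{t+1}=\bz_t-b\gamma_t\bg_t,\qquad \bp_{t+1}=\beta\bp_t+\mu(\bz_{t+1}-\bz_t),\qquad\bp_0=0.
\end{equation}

The assumption on the cost function is that of \cite{WT}.

\textbf{(B.1)} $f$ is differentiable, $f_*=\inf f>-\infty$, and $\|\nabla f(\bx)-\nabla f(\by)\|\le A\|\bx-\by\|^\alpha$ for all $\bx,\by$, where $A>0$ and $\alpha\in(0,1]$.

Put $\Lambda(\bx)=(1+f(\bx)-f_*)^{1/2}$ and $\bd_t=\bg_t-\nabla f(\bx_t)$. Let $(\F_t)$ be a filtration and let $K,L\ge0$ be constants. The error consists of a dependent part and a martingale part.

\textbf{(B.2)} $\bd_t=\be_t(\bx_t)+\bmm_t$, where $\be_t$ is a random vector field with $\|\be_t(\bx)-\be_t(\by)\|\le L_t\|\bx-\by\|^\alpha$. The variables $\be_t(\bx)$, $L_t$ and $\bmm_t$ are $\F_{t+1}$-measurable. Given $\F_t$, the vector $\bmm_t/\Lambda(\bx_t)$ has mean zero and second moment at most $K$.

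A \emph{scale} is a nondecreasing function $\sigma$ on $[1,\infty)$ such that $\sigma(1)=1$ and $\sigma(n)/n$ is nonincreasing with limit $0$. Define $\bzeta_t(\bx)=(\be_t(\bx)/\Lambda(\bx),\,L_t-L)\in\R^{d+1}$. The next assumption replaces independence.

\textbf{(B.3)} For every interval $I$ and every $\F_{t_I}$-measurable point $\bX$,
\[
\|\M_I(\bzeta(\bX))\|_{L^2}\le K\sigma(|I|).
\]
Moreover, either $\bmm_t=0$ for all $t$, or $\sigma(n)\ge\sqrt n$ for all $n$.

For stepsizes that are not monotone we use a weighted version, with $H\in[1/2,1)$.

\textbf{(B.3$'$)} For all such $I$ and $\bX$, and all deterministic weights $c_t\ge0$,
\[
\|\M_I(c\,\bzeta(\bX))\|_{L^2}\le K\Big(\sum_{t\in I}c_t^{1/H}\Big)^H.
\]

We now define the function that enters the stepsize condition. Over $N$ steps of size $\gamma$, the errors have average $\sigma(N)/N$. They also move the iterate by $\gamma\sigma(N)$, which changes the gradient by $(\gamma\sigma(N))^\alpha$. For $\gamma\in(0,1]$, let $N=N(\gamma)\ge1$ balance the two quantities, and call their common value $\eps(\gamma)$:
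\begin{equation}\label{eq:eps}
\eps(\gamma)=\frac{\sigma(N)}{N}=(\gamma\sigma(N))^\alpha.
\end{equation}
The equation reads $(\sigma(N)/N)^{1-\alpha}N^{-\alpha}=\gamma^\alpha$. Its left side decreases continuously and strictly from $1$ to $0$, so the solution is unique. As $\gamma\downarrow0$, we have $N(\gamma)\uparrow\infty$ and $\eps(\gamma)\downarrow0$. Also,
\begin{equation}\label{eq:epsprop}
\gamma^\alpha\le\eps(\gamma)\le1,\qquad \gamma N(\gamma)=\eps(\gamma)^{(1-\alpha)/\alpha}.
\end{equation}
For $\sigma(n)=n^H$ with $0\le H<1$, one finds
\begin{equation}\label{eq:q}
\gamma\,\eps(\gamma)^2=\gamma^{q},\qquad q=q(\alpha,H)=1+\frac{2\alpha(1-H)}{1-H+\alpha H}.
\end{equation}

\begin{example}[Long memory]\label{ex:cor}
Let $0<\nu<1$. Suppose that $\E\langle\bzeta_i(\bX),\bzeta_j(\bX)\rangle\le C(1+j-i)^{-\nu}$ for all $i\le j$ and all $\F_i$-measurable $\bX$. Then (B.3$'$) holds with $H=1-\nu/2$, and hence so does (B.3) with $\sigma(n)=n^H$.

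Indeed, $\sum_{i,j}c_ic_j(1+|i-j|)^{-\nu}\le C(\sum_tc_t^{1/H})^{2H}$ by \cite[Theorem 381]{HLP}. Now apply M\'oricz's inequality \cite{Mor} to each coordinate. It states that if $r>1$, $u_t\ge0$ and $\E(\sum_{t\in J}Y_t)^2\le(\sum_{t\in J}u_t)^r$ for all intervals $J\subset I$, then $\E\,\M_I(Y)^2\le C_r(\sum_{t\in I}u_t)^r$.

If $\be_t$ does not depend on $\bx$, take $L_t=L=0$. Since $\Lambda\ge1$, it is then enough to bound the correlations of $\be_t$ itself. The standard case is \emph{fractional Gaussian noise} $\xi_t=B_{t+1}-B_t$, where $B$ is fractional Brownian motion with index $H\in(0,1)$. Its correlations are $O(k^{2H-2})$. By self-similarity, it satisfies (B.3) with $\sigma(n)=n^H$ for every such $H$.
\end{example}

\begin{example}[Mixing data]\label{ex:mix}
Let $\F_t$ be generated by $\xi_0,\dots,\xi_{t-1}$, and let $\bg_t=\bg(\bx_t,\xi_t)$ with $\int\bg(\bx,\xi)\pi(d\xi)=\nabla f(\bx)$. Suppose that $\bg(\cdot,\xi)$ is $\alpha$-H\"older uniformly in $\xi$ and $\|\bg(\bx,\xi)\|\le C\Lambda(\bx)$. Suppose also that, for $0\le k\le t$, the law of $\xi_t$ given $\F_{t-k}$ is within $C(1+k)^{-\nu}$ of $\pi$ in total variation, where $0<\nu\ne1/2$. Then (B.3) holds with $\bmm_t=0$, $L_t=L$ and $\sigma(n)=n^H$, where $H=\max\{1/2,1-\nu\}$.

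To see this, use McLeish's decomposition \cite{McL}. Let $n=|I|$ and $Y_{t,k}=\E[\bzeta_t(\bX)\mid\F_{\max\{t+1-k,\,t_I\}}]$ for $t\in I$, so that
\[
\bzeta_t(\bX)=Y_{t,n}+\sum_{k=0}^{n-1}(Y_{t,k}-Y_{t,k+1}).
\]
We have $\sum_{t\in I}\|Y_{t,n}\|\le C\sum_{j=1}^nj^{-\nu}\le Cn^H$. For fixed $k$, the differences form a martingale difference sequence in $t$. By orthogonality, $\sum_{k\ge j}\E\|Y_{t,k}-Y_{t,k+1}\|^2\le C(1+j)^{-2\nu}$. By the inequalities of Doob and Cauchy--Schwarz, the indices with $2^i\le k+1<2^{i+1}$ contribute at most $C\sqrt n\,2^{i(1/2-\nu)}$ to $\|\M_I(\bzeta(\bX))\|_{L^2}$. The sum over $2^i\le n$ is at most $Cn^H$.
\end{example}

\begin{example}[Reshuffling]\label{ex:rr}
Let $f$ be the average of finitely many functions $h_i$ satisfying (B.1), and let each epoch use every $\nabla h_i$ once, in any order. Since $h_i-\inf h_i\le C\Lambda^2$, Lemma \ref{lem:basic} below gives $\|\nabla h_i\|\le C\Lambda$. The errors at a frozen point cancel over each epoch. So (B.3) holds with $\sigma\equiv1$, and $q=1+2\alpha$. For $\alpha=1$ this is the known cube-summability condition \cite{LM}.
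\end{example}

\subsection{Almost Sure Convergence}
\begin{theorem}\label{thm:main}
Assume (B.1) and (B.2). Run Algorithm 1 with deterministic stepsizes such that $\sum_t\gamma_t=\infty$, and suppose that one of the following holds.
\begin{enumerate}[(a)]
\item Assumption (B.3) is satisfied, the $\gamma_t\in(0,1]$ are nonincreasing, and
\begin{equation}\label{eq:cond}
\sum_t\gamma_t\,\eps(\gamma_t)^2<\infty.
\end{equation}
\item Assumption (B.3$'$) is satisfied with $\frac1{1+\alpha}\le H<1$, the $\gamma_t$ are nonnegative, and $\sum_t\gamma_t^{q(\alpha,H)}<\infty$.
\end{enumerate}
Then, with probability one:
\begin{enumerate}[(i)]
\item $f(\bx_t)$ has a finite limit, and $\sum_t\gamma_t\|\nabla f(\bx_t)\|^2<\infty$;
\item $\nabla f(\bx_t)\to0$;
\item $\bx_t$ converges, provided $f$ is coercive and has finitely many critical points on each level set.
\end{enumerate}
\end{theorem}

The oracle of \cite{WT} is unbiased with variance at most $C(1+\|\nabla f\|^2)$. By Lemma \ref{lem:basic}, it satisfies (B.2) with $\be_t=0$. Since $q(\alpha,\frac1{1+\alpha})=1+\alpha$, case (b) contains \cite[Theorem 2]{WT}.

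We start with standard consequences of (B.1).

\begin{lemma}\label{lem:basic}
With constants depending only on $\alpha$ and $A$,
\begin{gather*}
|f(\by)-f(\bx)-\langle\nabla f(\bx),\by-\bx\rangle|\le A\|\by-\bx\|^{1+\alpha},\\
\|\nabla f(\bx)\|\le C\Lambda(\bx),\qquad \Lambda(\by)^2\le C\big(\Lambda(\bx)^2+\|\by-\bx\|^{1+\alpha}\big).
\end{gather*}
\end{lemma}
\begin{proof}
The first bound follows by integration along the segment. Apply it to a step of length $(\|\nabla f(\bx)\|/2A)^{1/\alpha}$ against the gradient. This gives $\|\nabla f(\bx)\|^{(1+\alpha)/\alpha}\le C(f(\bx)-f_*)$, and hence the second bound. The third follows from $\|\nabla f(\bx)\|\|\by-\bx\|\le\|\nabla f(\bx)\|^{(1+\alpha)/\alpha}+\|\by-\bx\|^{1+\alpha}$.
\end{proof}

The next lemma is deterministic. It treats a whole window of iterations as one inexact gradient step. Put
\[
D_I=\max_{t\in I}\|\bx_t-\bx_{t_I}\|,\qquad\Lambda_I=\big(\Lambda(\bx_{t_I})^2+D_I^{1+\alpha}\big)^{1/2}.
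\]
Let $\Theta(T)=T^{(1+\alpha)/(1-\alpha)}$ if $\alpha<1$, and $\Theta(T)=0$ if $\alpha=1$.

\begin{lemma}\label{lem:path}
There is $\eta\in(0,1)$, depending only on $\alpha,A,\beta,s,L$, with the following property. Consider any run of Algorithm 1 with $\gamma_t\ge0$. Suppose there are windows $I_k=[t_k,t_{k+1})$, $t_0<t_1<\cdots$, and numbers $T_k\in(0,\eta]$ and $R_k$ such that
\begin{gather}
0\le T_k-\gamma(I_k)\le R_k,\qquad \M_{I_k}(\gamma\bd)\le R_k\Lambda_{I_k}+LT_kD_{I_k}^\alpha,\label{eq:W1}\\
\sum_k\big(R_k^2/T_k+\Theta(T_k)\big)<\infty.\label{eq:W2}
\end{gather}
Then assertion (i) holds for this run. If $\sum_t\gamma_t=\infty$, so do (ii) and (iii).
\end{lemma}
\begin{proof}
Here $C$ depends only on $\alpha,A,\beta,s,L$, while $C_\eta$ may also depend on $\eta$. For $0<T\le\eta$ and $Q\ge0$,
\begin{equation}\label{eq:young}
TQ^{2\alpha}\le\eta Q^{1+\alpha}+C_\eta\Theta(T),\qquad Q^{1+\alpha}\le\eta Q^2/T+C_\eta\Theta(T).
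\end{equation}
These follow from Young's inequality if $\alpha<1$, and from $T\le\eta$ if $\alpha=1$. Define
\begin{gather*}
G_k=\|\nabla f(\bz_{t_k})\|,\qquad P_k=\|\bp_{t_k}\|,\qquad \Delta_k=\max_{t_k\le t\le t_{k+1}}\|\bz_t-\bz_{t_k}\|,\qquad Q_k=P_k+\Delta_k,\\
E_k=\M_{I_k}\big(\gamma(\bg-\nabla f(\bz_{t_k}))\big)+R_kG_k,\qquad W_k=T_kG_k^2+E_k^2/T_k,\qquad\rho_k=R_k^2/T_k.
\end{gather*}
The merit function is $\Phi_k=\Lambda(\bz_{t_k})^2+P_k^{1+\alpha}$.

By \eqref{eq:rec} and \eqref{eq:abel}, $\|\bp_t\|\le\beta P_k+2|\mu|\Delta_k$ for $t_k<t\le t_{k+1}$. Using the convexity of $r\mapsto r^{1+\alpha}$ for the first inequality, we obtain
\begin{equation}\label{eq:mom}
P_{k+1}^{1+\alpha}\le\beta P_k^{1+\alpha}+C\Delta_k^{1+\alpha},\qquad \max_{t_k\le t\le t_{k+1}}\|\bx_t-\bz_{t_k}\|\le CQ_k.
\end{equation}
Hence $D_{I_k}\le CQ_k$, and Lemma \ref{lem:basic} gives $\Lambda_{I_k}^2+G_k^2\le C(\Phi_k+Q_k^{1+\alpha})$. By \eqref{eq:W1} and (B.1),
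\[
E_k^2/T_k\le CT_kQ_k^{2\alpha}+C\rho_k(\Phi_k+Q_k^{1+\alpha}).
\]
For large $k$ we have $\rho_k\le\eta$, so \eqref{eq:young} yields
\begin{equation}\label{eq:E}
E_k^2/T_k\le C\eta\big(P_k^{1+\alpha}+\Delta_k^{1+\alpha}\big)+C\rho_k\Phi_k+C_\eta\Theta(T_k).
\end{equation}
By \eqref{eq:rec}, $\Delta_k\le b(T_kG_k+E_k)$. With \eqref{eq:young}, this gives
\begin{equation}\label{eq:Delta}
\Delta_k^2\le2b^2T_kW_k,\qquad\Delta_k^{1+\alpha}\le2b^2\eta W_k+C_\eta\Theta(T_k).
\end{equation}

Next, \eqref{eq:rec} and \eqref{eq:W1} show that $\|\bz_{t_{k+1}}-\bz_{t_k}+bT_k\nabla f(\bz_{t_k})\|\le bE_k$. Note also that $-T_kG_k^2+G_kE_k\le-W_k/2+E_k^2/T_k$. Lemma \ref{lem:basic} and \eqref{eq:mom} therefore give
\[
\Phi_{k+1}-\Phi_k\le-\tfrac b2W_k-(1-\beta)P_k^{1+\alpha}+bE_k^2/T_k+C\Delta_k^{1+\alpha}.
\]
Insert \eqref{eq:E}, then \eqref{eq:Delta}, and fix $\eta$ small enough. For large $k$,
\[
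\Phi_{k+1}\le(1+C\rho_k)\Phi_k-\tfrac14W_k-\tfrac{1-\beta}2P_k^{1+\alpha}+C_\eta\Theta(T_k).
\]
By \eqref{eq:W2}, $\Phi_k$ converges and $\sum_k(W_k+P_k^{1+\alpha})<\infty$. Then $\sum_kQ_k^{1+\alpha}<\infty$ by \eqref{eq:Delta}. In particular, $f(\bz_{t_k})$ converges, $G_k$ is bounded and $Q_k\to0$. By \eqref{eq:mom} and Lemma \ref{lem:basic}, $f(\bx_t)$ converges and $\bx_{t+1}-\bx_t\to0$. Moreover, by \eqref{eq:young},
\[
\sum_{t\ge t_0}\gamma_t\|\nabla f(\bx_t)\|^2\le C\sum_k\big(T_kG_k^2+T_kQ_k^{2\alpha}\big)<\infty.
\]
This proves (i).

Now let $\sum_t\gamma_t=\infty$, and put $\omega_k=\sum_{j\ge k}W_j$, so that $\omega_k\to0$. Choose $l$ with $1\le T_k+\dots+T_l\le2$. Some $i\in[k,l]$ has $G_i^2\le\omega_k$. By \eqref{eq:Delta} and Cauchy--Schwarz, $\|\bz_{t_i}-\bz_{t_k}\|\le2b\sqrt{\omega_k}$. Thus $G_k\le\sqrt{\omega_k}+A(2b\sqrt{\omega_k})^\alpha\to0$, and (ii) follows from \eqref{eq:mom}.

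In the situation of (iii), the sequence $\bx_t$ is bounded and its increments tend to zero. Its limit set is therefore connected. It consists of critical points on one level set, so it is a single point.
\end{proof}

It remains to choose windows that match the dependence of the noise.

\begin{lemma}\label{lem:win}
Under the hypotheses of Theorem \ref{thm:main}, for every $\eta\in(0,1)$ there are deterministic windows with $T_k=\gamma(I_k)\in(0,\eta]$, and random variables $R_k\ge0$, such that \eqref{eq:W1} and \eqref{eq:W2} hold almost surely.
\end{lemma}
\begin{proof}
Fix an interval $I$, put $\bX=\bx_{t_I}$, and write $\bd_t=\be_t(\bX)+(\be_t(\bx_t)-\be_t(\bX))+\bmm_t$. Let $Z=\M_I(\gamma\bzeta(\bX))$. The first term contributes at most $Z\Lambda_I$ to $\M_I(\gamma\bd)$. The second contributes at most $(L\gamma(I)+Z)D_I^\alpha$, and $D_I^\alpha\le\Lambda_I$.

For the third term, let $\Lambda_t^*=\max_{t_I\le i\le t}\Lambda(\bx_i)$. This variable is $\F_t$-measurable, nondecreasing in $t$, and at most $C\Lambda_I$ on $I$. By \eqref{eq:abel}, $\M_I(\gamma\bmm)\le C\Lambda_I\M_I(\gamma\bmm/\Lambda^*)$, and Doob's inequality applies to the last factor. Altogether, $\M_I(\gamma\bd)\le R_I\Lambda_I+L\gamma(I)D_I^\alpha$, where
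\begin{equation}\label{eq:R}
\|R_I\|_{L^2}\le C\|\M_I(\gamma\bzeta(\bX))\|_{L^2}+C\Big(\sum_{t\in I}\gamma_t^2\Big)^{1/2}.
\end{equation}
The last term is absent if $\bmm\equiv0$. With $R_k=R_{I_k}$, condition \eqref{eq:W1} holds for any windows. We now choose them so that the series \eqref{eq:W2} has finite expectation. In both cases $\gamma_t\to0$.

\emph{Case (a).} Take $t_0$ with $N(\gamma_{t_0})\ge2/\eta$. Given $t_k$, put $N_k=N(\gamma_{t_k})$, $\eps_k=\eps(\gamma_{t_k})$ and $\tau_k=\gamma_{t_k}N_k$. By \eqref{eq:epsprop}, $\tau_k$ is nonincreasing and at most $1$. Let $I_k$ be the shortest interval starting at $t_k$ with $T_k\ge\eta\tau_k/2$. Each of its steps is at most $\eta\tau_k/2$, so $T_k\le\eta\tau_k$.

Cut $I_k$ into blocks $J$ of $\lceil N_k\rceil$ indices, the last possibly shorter. The first step of a block is at most the average step of the preceding block. Hence $\sum_J\gamma_{t_J}\le\gamma_{t_k}+T_k/N_k\le2\gamma_{t_k}$. Apply \eqref{eq:abel} and (B.3) to each block with $\bX=\bx_{t_k}$. Since $\sigma(\lceil N_k\rceil)\le2\sigma(N_k)$ and $\sum_{t\in I_k}\gamma_t^2\le\gamma_{t_k}^2N_k$, estimate \eqref{eq:R} gives
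\[
\|R_k\|_{L^2}\le C\gamma_{t_k}\sigma(N_k)=C\tau_k\eps_k.
\]
Also $\Theta(T_k)\le\tau_k\eps_k^2$ by \eqref{eq:epsprop}. Thus $\E R_k^2/T_k+\Theta(T_k)\le C_\eta\tau_k\eps_k^2$. These numbers are summable because
\[
\tfrac\eta2\tau_{k+1}\eps_{k+1}^2\le T_k\eps_{k+1}^2\le\sum_{t\in I_k}\gamma_t\eps(\gamma_t)^2.
\]

\emph{Case (b).} Put $p=1/H\in(1,1+\alpha]$ and $r(I)=(\sum_{t\in I}\gamma_t^p)^{1/p}\le\gamma(I)$. Take $t_0$ such that $\gamma_t\le\eta/2$ for $t\ge t_0$. Let $I_k$ be the shortest interval starting at $t_k$ with $T_k>0$ and $T_k\ge\frac\eta2r_k^{1-\alpha}$, where $r_k=r(I_k)$. This happens at the latest when the sum of the steps reaches $\eta/2$, so $T_k\le\eta$. By minimality, $T_k\le r_k+r_k^{1-\alpha}\le2r_k^{1-\alpha}$.

By \eqref{eq:R} and (B.3$'$), $\|R_k\|_{L^2}\le Cr_k$. Hence $\E R_k^2/T_k+\Theta(T_k)\le C_\eta r_k^{1+\alpha}$. Let $\vartheta=\frac{p-1}{q-1}=\frac{p-1+\alpha}{2\alpha}\in(0,1]$. H\"older's inequality gives
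\[
r_k^p\le T_k^{1-\vartheta}\Big(\sum_{t\in I_k}\gamma_t^q\Big)^{\vartheta}.
\]
Since $p-(1-\alpha)(1-\vartheta)=(1+\alpha)\vartheta$, it follows that $r_k^{1+\alpha}\le C\sum_{t\in I_k}\gamma_t^q$, which is summable.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $\eta$ from Lemma \ref{lem:path}. By Lemma \ref{lem:win}, almost every run satisfies the hypotheses of Lemma \ref{lem:path}.
\end{proof}

\subsection{Necessity of the Stepsize Condition}
\begin{theorem}\label{thm:nec}
Fix $\alpha\in(0,1]$, $\beta\in[0,1)$, $s\ge0$, a scale $\sigma$ and $\varrho\in(0,1)$. Let $\gamma_t\in(0,1]$ be nonincreasing with limit $0$, and suppose that $\sum_t\gamma_t\eps(\gamma_t)^2=\infty$. Then there are
\begin{itemize}
\item a coercive $f\in C^\infty(\R^2)$ that satisfies (B.1) and has only nondegenerate critical points, and
\item centered real random variables $\xi_t$ such that $\bg_t=\nabla f(\bx_t)+(\xi_t,0)$ satisfies (B.2) and (B.3),
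\end{itemize}
for which Algorithm 1, started at the origin, satisfies
\[
\mathbb P\Big(f(\bx_t)\to\infty\ \text{ and }\ \limsup_{t\to\infty}\|\nabla f(\bx_t)\|>0\Big)\ge1-\varrho.
\]
If $\sigma(n)=n^H$ with $0<H<1$, one may take $(\xi_t)$ to be fractional Gaussian noise with index $H$. If moreover $H>1/2$, one may instead take a $\{-1,1\}$-valued sequence that mixes as in Example \ref{ex:mix} with $\nu=1-H$.
\end{theorem}

Such a function has finitely many critical points in each sublevel set. So all three assertions of Theorem \ref{thm:main} fail together.

Write $\bx=(u,v)$. The function will be a rising staircase in $v$, coupled to a wave in $u$. A sustained fluctuation of the noise drags $u$ across the wave, and this lifts $v$ by one stair. Narrow strips on which $\partial_vf<0$ keep $v$ from sliding back.

We first split time into phases. For $a=2^{-j}$, the set $\{t:a/2<\eps(\gamma_t)\le a\}$ is a finite interval. If it is nonempty, let $\bar\gamma$ be its first stepsize. Delete its first $n$ indices, where $n\ge1$ is minimal with $\beta^n\le\bar\gamma$, and call the remainder $J(a)$. The deleted steps sum to at most $n\bar\gamma\le C$, so $\sum_aa^2\gamma(J(a))=\infty$.

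This series still diverges if we keep only those $a$ with $a^2\gamma(J(a))\ge\sqrt a$. List them as $a_1>a_2>\cdots$, with corresponding $J_k$ and $\bar\gamma_k$. By discarding finitely many, we may make $a_1$ as small as we wish. The constants below depend on neither $k$ nor $a_1$. With $\ell_k=a_k^{1/\alpha}$ and $n_k=a_k\gamma(J_k)/\ell_k$, we have
\begin{equation}\label{eq:phase}
\sum_ka_k\ell_kn_k=\infty,\qquad n_k\ge\ell_kn_k\ge a_k^{-1/2}.
\end{equation}
By \eqref{eq:epsprop} and the deletion, every $t\ge t_{J_k}$ satisfies
\begin{equation}\label{eq:memory}
\gamma_t\le\bar\gamma_k\le\ell_k,\qquad\sum_{i<t}\beta^{t-1-i}\gamma_i\le2b\bar\gamma_k.
\end{equation}

Set $\lambda=b|\mu|$, $P=20+2b+8\lambda$ and $a_*=1/(500b(1+\lambda))$. We call an interval $I\subset J_k$ a \emph{push} if, for one choice of the sign,
\begin{equation}\label{eq:push}
\gamma(I)\ge\frac{8P\ell_k}{a_k},\qquad\sum_{i<t_I}\beta^{t_I-1-i}\gamma_i|\xi_i|\le\ell_k,\qquad\M_I\big(\gamma(\xi\pm5a_k)\big)\le\ell_k.
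\end{equation}

\begin{lemma}\label{lem:ratchet}
Let $\kappa>0$ and let $a_1$ be small enough. There are $f\in C^\infty(\R^2)$ and numbers $\underline v_t\to\infty$ with the following properties. The function satisfies (B.1), has only nondegenerate critical points, and $\inf_uf(u,v)\to\infty$ as $|v|\to\infty$. Whenever each $J_k$ contains at least $\kappa n_k$ disjoint pushes, the run $\bx_t=(u_t,v_t)$ from the origin satisfies $v_t\ge\underline v_t$ for all $t$ and $\limsup_t\|\nabla f(\bx_t)\|\ge a_*$.
\end{lemma}
\begin{proof}
Assume $a_1\le\min\{a_*,1/(48P),\kappa^2/100\}$, and put $M_k=\lfloor\kappa n_k/2\rfloor$.

\emph{Step 1: one staircase.} Fix a smooth nondecreasing $\phi$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[3/4,\infty)$. Choose it so that $\phi'\le3$, and so that $\phi''\ne0$ wherever $\phi'=1/2$. For an integer $M\ge1$, define
\begin{gather*}
S(v)=\sum_{i=0}^{M-1}\phi(v-i),\qquad\chi(v)=\phi\Big(1+\frac v{24P}\Big)\phi\Big(1+\frac{M-v}{24P}\Big),\qquad V(u)=4P\sin\frac uP,\\
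F_M(u,v)=\chi(v)V(u-S(v))+2S(v).
\end{gather*}
Then $F_M=0$ for $v\le-24P$, and $F_M=2M$ for $v\ge M+24P$. Since $\chi=1$ near the support of $S'$,
\[
\partial_vF_M=\chi'(v)V(u-S(v))+S'(v)\big(2-V'(u-S(v))\big),\qquad|\chi'V|\le\tfrac12.
\]
Thus $|\partial_uF_M|\le4$ and $|\partial_vF_M|\le18$, and the second derivatives are bounded uniformly in $M$. Furthermore,
\begin{equation}\label{eq:forward}
\partial_vF_M(u,v)\le\tfrac12\quad\text{if }S'(v)=0\text{ or }V'(u-S(v))\ge2.
\end{equation}
The first alternative holds whenever $v$ is within $1/4$ of an integer.

\emph{Step 2: the function.} Let $c_1=0$, $c_{k+1}=c_k+M_k\ell_k+3$ and $a_0=a_1$. Put $h(v)=a_1$ for $v\le0$. On $[c_k,c_{k+1}]$, put
\[
h(v)=a_{k-1}+(a_k-a_{k-1})\phi(v-c_k)+\iota_ka_*\phi'(v-c_k),
\]
where $\iota_k\in\{0,1\}$ is chosen below. Define
\[
f(u,v)=\sum_ka_k\ell_k\,F_{M_k}\Big(\frac u{\ell_k},\frac{v-c_k-2}{\ell_k}\Big)-\int_0^vh.
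\]
The sum is locally finite. The gradient of its $k$-th term vanishes unless $c_k+3/2\le v\le c_{k+1}-1/2$. This gradient is bounded by $22a_k$ and has Lipschitz constant $Ca_k/\ell_k$. Since $a_k=\ell_k^\alpha$, its $\alpha$-H\"older constant is at most $C$. The strips are disjoint, and $h$ is smooth, Lipschitz and takes values in $(0,4a_*]$. Hence $\nabla f$ is $\alpha$-H\"older and $\|\nabla f\|\le26a_*$.

The value $f_k=f(u,c_k)$ does not depend on $u$, and
\[
f_{k+1}-f_k\ge a_k\ell_kM_k-3a_{k-1}-\iota_ka_*.
\]
By \eqref{eq:phase}, $\sum_ka_k\ell_kM_k=\infty$. So we can set $\iota_k=1$ infinitely often, yet so rarely that $f_k\to\infty$. Because $S(v)\ge\min\{v^+,M\}-1$, we have $f\ge f_k-C$ for $c_k\le v\le c_{k+1}$. Also $f=-a_1v$ for $v\le0$. This proves (B.1) and the growth in $|v|$.

By \eqref{eq:forward}, a critical point must lie where $S'\ne0$ in some term $k$. Use the coordinates $\tilde v=(v-c_k-2)/\ell_k$ and $\tilde u=u/\ell_k-S(\tilde v)$ there. Up to a constant, $f=a_k\ell_k(V(\tilde u)+2S(\tilde v)-\tilde v)$. Its critical points are nondegenerate by the choice of $\phi$.

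\emph{Step 3: no return.} Write $\bz_t=(\hat u_t,\hat v_t)$. By \eqref{eq:rec},
\begin{equation}\label{eq:pexp}
\hat v_{t+1}=\hat v_t-b\gamma_t\partial_vf(\bx_t),\qquad\bp_t=-b\mu\sum_{i<t}\beta^{t-1-i}\gamma_i\bg_i.
\end{equation}
The second coordinate carries no noise. So \eqref{eq:memory} and $\|\nabla f\|\le26a_*$ give
\begin{equation}\label{eq:small}
|\hat v_{t+1}-\hat v_t|\le\ell_k/8,\qquad|v_t-\hat v_t|\le\ell_k/8\qquad(t\ge t_{J_k}).
\end{equation}
The same bounds hold for all $t$ with $1$ in place of $\ell_k$.

Call the points of $(c_k+2+\ell_k\mathbb Z)\cap[c_k,c_{k+1}]$ the \emph{gates} of phase $k$. Since $h\ge a_k$ on $(-\infty,c_{k+1}+1/4]$, \eqref{eq:forward} shows that $\partial_vf<0$ within $\ell_k/4$ of each gate $c$. Suppose $t\ge t_{J_k}$ and $\hat v_t\ge c$. If $\hat v_t\le c+\ell_k/8$, the next increment of $\hat v$ is positive. Otherwise $\hat v_{t+1}\ge c$ by \eqref{eq:small}. Thus $\hat v$ never falls back below $c$.

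Likewise, $\partial_vf<0$ within $1/4$ of each $c_k$. The same argument shows that $\hat v$ never falls back below any $c_k$, at any time.

\emph{Step 4: each push gains a gate.} Let $I=[t',t'')\subset J_k$ be a push with $\hat v_{t'}\in[c_k,c_{k+1})$. We claim that by time $t''$ the sequence $\hat v$ reaches a new gate or $c_{k+1}$. Suppose not, and write $a=a_k$, $\ell=\ell_k$. For $t'\le t\le t''$, the point $\hat v_t$ then stays in one cell of the grid $c_k+2+\ell\mathbb Z$. By \eqref{eq:small}, $S_t=S((v_t-c_k-2)/\ell)$ varies by at most $1$, and $|\partial_uf(\bx_t)|\le4a$.

We take the plus sign in \eqref{eq:push}. For the minus sign, replace $5a$ by $-5a$ below; then $\psi$ decreases and the argument is otherwise the same. Put
\[
\psi_t=\frac{\hat u_{t'}}\ell-S_{t'}+\frac b\ell\sum_{i=t'}^{t-1}\gamma_i\big(5a-\partial_uf(\bx_i)\big).
\]
Then
\begin{equation}\label{eq:psi}
b\gamma_ta/\ell\le\psi_{t+1}-\psi_t\le9b\gamma_ta/\ell\le1,\qquad\psi_{t''}-\psi_{t'}\ge8P.
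\end{equation}
By \eqref{eq:push} and \eqref{eq:abel}, $|\sum_{i<t}\beta^{t-1-i}\gamma_i\xi_i|\le\ell+2\ell+5ab\ell\le4\ell$ for $t\in I$. So \eqref{eq:pexp} gives $|u_t-\hat u_t|\le(1+4\lambda)\ell$. Using \eqref{eq:rec} and \eqref{eq:push} once more, we get
\[
|u_t/\ell-S_t-\psi_t|\le(1+4\lambda)+b+1\le P/2\qquad(t\in I).
\]

Since $8>2\pi+1$, the sequence $\psi_t$ crosses an interval of length $P$ centered at a multiple of $2\pi P$. The times $t\in I$ at which $\psi_t$ lies in this interval are consecutive, and the corresponding increments of $\psi$ sum to at least $P-1$. At these times $V'(u_t/\ell-S_t)\ge4\cos1>2$. By \eqref{eq:forward} and \eqref{eq:psi},
\[
\hat v_{t+1}-\hat v_t\ge b\gamma_ta/2\ge\ell(\psi_{t+1}-\psi_t)/18.
\]
So $\hat v$ gains at least $\ell(P-1)/18>\ell$. This contradiction proves the claim.

\emph{Step 5: conclusion.} Going from $c_k$ to $c_{k+1}$ takes at most $M_k+3/\ell_k+2$ pushes. By \eqref{eq:phase} and the choice of $a_1$, this number is at most $\kappa n_k$. Since $\hat v_0=c_1$, induction gives $\hat v_t\ge c_{k+1}$ for all $t>\max J_k$. We may therefore take $\underline v_t=c_{k+1}-1$, where $k\ge0$ is the number of phases completed before $t$.

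Finally, $v_{t+1}-v_t\to0$ by \eqref{eq:small}, and $\phi'>1$ on some open interval. For every large $k$ with $\iota_k=1$, the sequence $v_t$ visits the translate of this interval by $c_k$. There $|\partial_vf|\ge a_*$.
\end{proof}

We next show that the noise supplies enough pushes.

\begin{lemma}\label{lem:noise}
For each of the three kinds of noise in Theorem \ref{thm:nec}, there is $\kappa>0$, independent of $a_1$, with the following property. If $a_1$ is small enough, there is a noise of that kind for which, with probability at least $1-\varrho/2$, every $J_k$ contains at least $\kappa n_k$ disjoint pushes.
\end{lemma}
\begin{proof}
We use the natural filtration, $\be_t=(\xi_t,0)$, $\bmm_t=0$ and $L_t=L=0$. Within phase $k$, write $a=a_k$ and $\ell=\ell_k$.

\emph{A general scale.} Fill $J_k$ from the left with as many pairs $(I,I')$ of adjacent intervals as fit. Here $I$ is shortest with $\gamma(I)\ge8P\ell/a$, and $|I'|=|I|$. Since $\gamma(I')\le\gamma(I)\le9P\ell/a$, there are at least $n_k/(18P)-1\ge n_k/(36P)$ pairs. Let $\varsigma$ be a fair random sign. Put $\xi_t=5a\varsigma$ on each $I$, $\xi_t=-5a\varsigma$ on each $I'$, and $\xi_t=0$ elsewhere. By \eqref{eq:memory}, every $I$ is a push.

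To check (B.3), let $t=\max I$. By \eqref{eq:epsprop}, $|I|\le9P\ell/(a\gamma_t)\le CN(\gamma_t)$. Hence $\sigma(n)/n\ge\eps(\gamma_t)/C\ge a/(2C)$ for $n\le|I|$. An interval of any length $n$ cuts at most two pairs. Each of them contributes at most $5a\min\{n,|I|\}\le C\sigma(n)$ to the sum of the noise, and complete pairs contribute zero.

\emph{Blocks for $\sigma(n)=n^H$.} Put $N=a^{-1/(1-H)}$ and $g=\ell N^{-H}$. Then $\eps(g)=a$ and $gN=\ell/a$. Since $\eps$ is a power, $\bar\gamma_k$ and all steps in $J_k$ lie in $[g/C_0,g]$ for a constant $C_0$. Fill $J_k$ with blocks of $n=\lceil8PC_0N\rceil$ indices. Their number $m$ satisfies $m\ge n_k/C\ge a^{-1/2}/C$.

Every block satisfies the first condition in \eqref{eq:push}. Both remaining noises have $\E|\xi_t|\le1$. By \eqref{eq:memory} and Markov's inequality, a given block violates the second condition with probability at most $2bg/\ell=2bN^{-H}$.

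\emph{Fractional Gaussian noise.} For a block $I$, let $Y_I=N^{-H}\M_I(\xi+5a)$. If $Y_I\le1$, the third condition holds by \eqref{eq:abel}. By self-similarity, $Y_I$ has the law of $\max_{j\le n}|B_{j/N}+5j/N|$. On a compact time interval, the law of $B$ gives positive mass to every uniform neighborhood of a continuous path starting at $0$ \cite{GRS}. Therefore
\[
\E(1-Y_I)^+\ge\kappa_0:=\E\Big(1-\sup_{0\le x\le8PC_0+1}|B_x+5x|\Big)^+>0.
\]

Let $\bar Y$ be the average of $(1-Y_I)^+$ over the $m$ blocks. It is a continuous piecewise affine function of a Gaussian vector. The linear part of each piece has the form
\[
m^{-1}N^{-H}\sum_Io_I\sum_{t\in I^*}\xi_t,
\]
where $|o_I|\le1$ and $I^*$ is an initial segment of $I$. By the Gaussian Poincar\'e inequality, $\operatorname{Var}\bar Y$ is at most the largest variance of such a form. The inner sums from the $i$-th and $j$-th blocks have covariance at most $Cn^{2H}(1+|i-j|)^{2H-2}$ in absolute value. This follows from Cauchy--Schwarz if $|i-j|\le1$, and from the decay of the correlations otherwise. Hence
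\[
\operatorname{Var}\bar Y\le Cm^{-1}\sum_{j=1}^mj^{2H-2}\le Cm^{H-1}.
\]

By Chebyshev's inequality, at least $\kappa_0m/2$ blocks have $Y_I\le1$, except with probability $Cm^{H-1}$. By Markov's inequality, at most $\kappa_0m/4$ blocks violate the second condition, except with probability $CN^{-H}$. This leaves at least $\kappa_0m/4$ pushes.

\emph{Mixing signs, $H>1/2$.} Give the blocks of all phases independent fair signs $\varsigma_I$. Conditionally on these, let the $\xi_t\in\{-1,1\}$ be independent, with mean $5a\varsigma_I$ on $I$ and mean zero outside the blocks. For $t\in I$, the conditional mean $\E[\xi_t\mid\F_{t-j}]$ vanishes if $j\ge n$. Otherwise its modulus is at most $5a\le C(1+j)^{H-1}$. So Example \ref{ex:mix} applies with $\pi$ uniform and $\nu=1-H$.

By Kolmogorov's inequality, a given block violates the third condition with probability at most $ng^2/\ell^2\le CN^{1-2H}$. Thus at least $m/2$ blocks are pushes, except with probability $C(N^{-H}+N^{1-2H})$.

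In the last two cases, the exceptional probability in phase $k$ is at most a constant times a fixed positive power of $a_k$. Since $a_{k+1}\le a_k/2$, the sum over $k$ is below $\varrho/2$ for small $a_1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nec}]
Take the noise from Lemma \ref{lem:noise} and $f$ from Lemma \ref{lem:ratchet}. Only coercivity in $u$ is missing. Choose constants $U_t$ such that $|u_t|\le U_t$ for all $t$ with probability at least $1-\varrho/2$. With probability at least $1-\varrho$, the run then diverges as claimed and stays in
\[
\mathcal S=\bigcup_t\{(u,v):|u|\le U_t,\ v\ge\underline v_t\}.
\]

Let $\Psi$ be the convolution of $(\operatorname{dist}(\cdot,\mathcal S)-2)^+$ with a smooth probability density that is positive exactly on the open unit disc. Then $\Psi\ge0$ has bounded first and second derivatives and vanishes near $\mathcal S$. All its derivatives vanish on $\{\Psi=0\}$. Since $\mathcal S$ meets each half-plane $\{v\le c\}$ in a bounded set, $\Psi\to\infty$ as $|u|\to\infty$, uniformly for bounded $v$. For $\omega\in\R^3$, put
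\[
\tilde f=f+\Psi+\frac{\Psi}{1+\Psi}\,(\omega_0+\omega_1\arctan u+\omega_2\arctan v).
\]
This function is coercive and satisfies (B.1). It equals $f$ near $\mathcal S$, so it produces the same run on the event above.

On $\{\Psi=0\}$, the functions $\tilde f$ and $f$ have the same derivatives. At each point of $\{\Psi>0\}$, the affine map $\omega\mapsto\nabla\tilde f$ is onto $\R^2$. By Sard's theorem in its parametric form, $0$ is a regular value of $\nabla\tilde f$ on this open set for almost every $\omega$. For such an $\omega$, all critical points of $\tilde f$ are nondegenerate.
\end{proof}

\begin{corollary}
Let $0\le H<1$ and $\gamma_t=(t+1)^{-\theta}$ with $0<\theta\le1$. Each of the assertions (i)--(iii) holds almost surely for all problems satisfying (B.1)--(B.3) with $\sigma(n)=n^H$ if and only if
\[
\theta>\frac{1-H+\alpha H}{(1+2\alpha)(1-H)+\alpha H}.
\]
In that case $\min_{i\le t}\|\nabla f(\bx_i)\|^2=o(t^{\theta-1})$ almost surely.
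\end{corollary}
\begin{proof}
The threshold equals $1/q(\alpha,H)$, so Theorems \ref{thm:main} and \ref{thm:nec} apply. The rate follows from $\sum_{t/2\le i\le t}\gamma_i\|\nabla f(\bx_i)\|^2\to0$.
\end{proof}

\begin{corollary}
Let $\alpha<1$ and $0<\nu<1$. Consider the problems that satisfy (B.1) and (B.2) and have correlations $O(k^{-\nu})$ as in Example \ref{ex:cor}. The stepsize condition \eqref{eq:WT} implies (i)--(iii) almost surely for all of them if and only if $\nu\ge2\alpha/(1+\alpha)$.
\end{corollary}
\begin{proof}
If $\nu\ge2\alpha/(1+\alpha)$, apply Theorem \ref{thm:main}(b) with $H=1/(1+\alpha)$. Otherwise, $H=1-\nu/2$ gives $q<1+\alpha$. Then $\gamma_t=(t+1)^{-1/q}$ satisfies \eqref{eq:WT}, and Theorem \ref{thm:nec} applies with fractional Gaussian noise.
\end{proof}

\section{Stochastic Stepsizes}
The random stepsizes in \cite{WT} must be chosen before the current sample is drawn. Since Lemma \ref{lem:path} is deterministic, we can drop this requirement for a monotone factor.

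\begin{theorem}\label{thm:random}
Suppose that the problem and a deterministic sequence $(\gamma_t^\circ)$ satisfy the hypotheses of Theorem \ref{thm:main}. Run Algorithm 1 with $\gamma_t=w_t\gamma_t^\circ$, where $w_t\in(0,1]$ is nonincreasing and $\F_{t+1}$-measurable. Then (i) holds almost surely. Assertions (ii) and (iii) hold almost surely on the event $\{\sum_t\gamma_t=\infty\}$.
\end{theorem}
\begin{proof}
The proof of Lemma \ref{lem:win} uses the recursion for $\bx_t$ only through the fact that $\bx_t$ is $\F_t$-measurable. That is still true. We thus obtain windows and numbers $T_k^\circ,R_k^\circ$ that satisfy \eqref{eq:W1} and \eqref{eq:W2} for the weights $\gamma_t^\circ$ along the present run. Put
\[
T_k=w_{t_k}T_k^\circ,\qquad R_k=w_{t_k}R_k^\circ+(w_{t_k}-w_{t_{k+1}})T_k^\circ.
\]
By \eqref{eq:abel} and monotonicity, \eqref{eq:W1} holds for $\gamma_t$. Moreover, $\Theta(T_k)\le\Theta(T_k^\circ)$ and
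\[
R_k^2/T_k\le2(R_k^\circ)^2/T_k^\circ+2(w_{t_k}-w_{t_{k+1}}).
\]
So \eqref{eq:W2} holds, and Lemma \ref{lem:path} applies.
\end{proof}

\begin{corollary}
In the setting of Example \ref{ex:mix} or \ref{ex:rr}, let $(\gamma_t^\circ)$ satisfy the hypotheses of Theorem \ref{thm:main}(a). Take the AMSGrad-type stepsize
\[
\gamma_t=\frac{\gamma_t^\circ}{1+\max_{i\le t}\sqrt{r_i}},\qquad r_t=\beta'r_{t-1}+(1-\beta')\|\bg_t\|^2,
\]
with $r_{-1}=0$ and $0\le\beta'<1$. Then (i)--(iii) hold almost surely.
\end{corollary}
\begin{proof}
By Theorem \ref{thm:random}, $f(\bx_t)$ is almost surely bounded. Hence so is $\|\bg_t\|\le C\Lambda(\bx_t)$. It follows that $\inf_tw_t>0$ and $\sum_t\gamma_t=\infty$.
\end{proof}

\section{Conclusion and Discussion}
For nonsummable stepsizes decreasing to zero, condition \eqref{eq:cond} decides whether SGD, SHB and SNAG converge on all lower bounded $C^{1+\alpha}$ costs under a given scale of dependence. It involves the H\"older exponent and the growth of the noise sums, but not the momentum parameters.

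The results have some limits. The dependent part of the oracle must be H\"older continuous in $\bx$, whereas the martingale part needs no continuity. We do not know the least regularity that suffices. For stepsizes that are not monotone, our condition is only sufficient. The counterexamples have unbounded trajectories, so a weaker condition may be enough when boundedness is known in advance. Finally, we have not extended the bound in expectation of \cite[Theorem 1]{WT} to dependent samples.

\begin{thebibliography}{99}
\bibitem{WT} Z. Wang and S. Tang, Convergence of gradient algorithms for nonconvex $C^{1+\alpha}$ cost functions, arXiv preprint, December 2020.
\bibitem{BT} D. P. Bertsekas and J. N. Tsitsiklis, Gradient convergence in gradient methods with errors, \emph{SIAM J. Optim.}, vol. 10, 2000.
\bibitem{Lei} Y. Lei, T. Hu, G. Li, and K. Tang, Stochastic gradient descent for nonconvex learning without bounded gradient assumptions, \emph{IEEE Trans. Neural Netw. Learn. Syst.}, vol. 31, 2020.
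\bibitem{PZ} V. Patel and S. Zhang, Stochastic gradient descent on nonconvex functions with general noise models, arXiv:2104.00423, 2021.
\bibitem{LY} J. Liu and Y. Yuan, Almost sure convergence rates analysis and saddle avoidance of stochastic gradient methods, \emph{J. Mach. Learn. Res.}, vol. 25, 2024.
\bibitem{QMM} J. Qiu, B. Ma, and A. Milzarek, Convergence of SGD with momentum in the nonconvex case: A time window-based analysis, arXiv:2405.16954, 2024.
\bibitem{YSI} R. Yamada, N. Sato, and H. Iiduka, Vanilla SGD with momentum survives heavy-tailed noise: Convergence analysis without gradient clipping or normalization, arXiv:2607.08104, 2026.
\bibitem{Jin} R. Jin, D. Cheng, H. Qiao, X. Shi, S. Liu, and B. Zhang, Stochastic gradient descent in non-convex problems: Asymptotic convergence with relaxed step-size via stopping time methods, arXiv:2504.12601, 2025.
\bibitem{AL} A. Alacaoglu and H. Lyu, Convergence of first-order methods for constrained nonconvex optimization with dependent data, \emph{Proc. ICML}, 2023.
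\bibitem{dep} Last-iterate convergence of non-convex online SGD with dependent data, arXiv:2612.23764, 2026.
\bibitem{LP} S. Laruelle and G. Pag\`es, Stochastic approximation with averaging innovation applied to finance, \emph{Monte Carlo Methods Appl.}, vol. 18, 2012.
\bibitem{AB} V. Anantharam and V. S. Borkar, Stochastic approximation with long range dependent and heavy tailed noise, \emph{Queueing Syst.}, vol. 71, 2012.
\bibitem{CYOB} S. Chandak, A. Yadav, A. Ozgur, and N. Bambos, Heavy-tailed and long-range dependent noise in stochastic approximation: A finite-time analysis, arXiv:2603.19648, 2026.
\bibitem{Tadic} V. B. Tadi\'c, Convergence and convergence rate of stochastic gradient search in the case of multiple and non-isolated extrema, \emph{Stochastic Process. Appl.}, vol. 125, 2015.
\bibitem{Nes} Y. Nesterov, Universal gradient methods for convex optimization problems, \emph{Math. Program.}, vol. 152, 2015.
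\bibitem{KR} A. Khaled and P. Richt\'arik, Better theory for SGD in the nonconvex world, arXiv:2002.03329, 2020.
\bibitem{Rei} P. Reimann, Brownian motors: Noisy transport far from equilibrium, \emph{Phys. Rep.}, vol. 361, 2002.
\bibitem{Yan} Y. Yan, T. Yang, Z. Li, Q. Lin, and Y. Yang, A unified analysis of stochastic momentum methods for deep learning, \emph{Proc. IJCAI}, 2018.
\bibitem{HLP} G. H. Hardy, J. E. Littlewood, and G. P\'olya, \emph{Inequalities}, 2nd ed., Cambridge University Press, 1952.
\bibitem{Mor} F. M\'oricz, Moment inequalities and the strong laws of large numbers, \emph{Z. Wahrsch. Verw. Gebiete}, vol. 35, 1976.
\bibitem{McL} D. L. McLeish, A maximal inequality and dependent strong laws, \emph{Ann. Probab.}, vol. 3, 1975.
\bibitem{LM} X. Li and A. Milzarek, A unified convergence theorem for stochastic optimization methods, \emph{Proc. NeurIPS}, 2022.
\bibitem{GRS} P. Guasoni, M. R\'asonyi, and W. Schachermayer, Consistent price systems and face-lifting pricing under transaction costs, \emph{Ann. Appl. Probab.}, vol. 18, 2008.
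\end{thebibliography}
\end{document}
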